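\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Pbar}{\bar{\mathbf{P}}_0}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Prob}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Short Proof of the Stability Condition for Remote State Estimation with Smart Sensors over Markov Fading Channels}
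\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit remote state estimation of a linear time-invariant (LTI) process that is observable and is controllable from its process noise. A smart sensor sends its steady-state Kalman estimate over a fading channel whose state is a finite irreducible Markov chain. For ergodic channels, Liu, Quevedo, Li, Johansson and Vucetic proved that the estimator is mean-square stable exactly when $\rho^2(\A)\rho(\D\M)<1$. Here $\A$ is the system matrix, $\M$ is the channel transition matrix, and $\D$ is the diagonal matrix of packet drop probabilities. We give a self-contained proof of this theorem in less than a page. One eigenvector of $\A$ and one eigenvector of $\D\M$ show that, if the condition fails, the mean-square error is at least a constant times the expected number of visits to a fixed channel state. If the condition holds, the root test bounds the error. The argument needs no estimation cycles, stationary distributions or Jordan forms. It covers the critical case without extra work and also applies to periodic channels.
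\end{abstract}

\section{Introduction}

\subsection{Motivation}
A smart sensor filters its own measurements and transmits the resulting state estimate. One received packet is then enough to refresh the remote estimator, whose error covariance depends only on how many packets have been lost since. Over a fading channel, losses come in bursts. Stability is decided by a competition between the growth of the error during a burst and the probability of a long burst.

Liu \emph{et al.}~\cite[Theorem~1]{Liu22} settled this competition for ergodic finite-state Markov channels. Under the usual observability and controllability assumptions, the average mean-square error (MSE) is finite if and only if $\rho^2(\A)\rho(\D\M)<1$. Their proof takes six lemmas, two propositions and four appendices, mostly for necessity. In this paper, we ask: can the condition be read directly from the MSE in a single time slot?

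\subsection{Related Works}
We group earlier work by what the sensor transmits.

In the \textbf{conventional sensor scenario}, raw measurements are sent. A critical drop probability for independent losses was established in~\cite{Sinopoli}. Sufficient conditions for correlated fading were obtained from stochastic Lyapunov functions in~\cite{Quevedo}. Marelli \emph{et al.}~\cite[Theorem~14]{Marelli} treat a broad class of random measurement equations. They compare the squared eigenvalue magnitudes of $\A$ with the decay rates of the probabilities of long unobservable stretches. Their criterion is inconclusive at equality, a case that~\cite{Liu22} includes.

In the \textbf{smart sensor scenario}, the architecture with a Kalman filter at the sensor was studied in~\cite{Gupta}, and the stability condition for independent losses appears in~\cite{Schenato}. The distribution of the error covariance was related to runs of consecutive losses in~\cite{Shi}.

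The closest work is~\cite{Liu22}, to which the stability condition is due. Its proof cuts time into cycles between receptions and studies the Markov chain of post-reception channel states. It then bounds individual entries of matrix powers from below, using Jordan forms and a Vandermonde argument. The extensions to several systems~\cite{Liu23} and to semi-Markov channels~\cite{LiuSemi} keep the cycles and rely on the error bounds of~\cite{Liu22}.

The problem can also be cast as a Markov jump linear system~\cite{Costa}, as is done for related wireless control problems in~\cite{Impicciatore}. The second moments then evolve through $(\D\M)^\top\otimes\A\otimes\A$, whose spectral radius is $\rho^2(\A)\rho(\D\M)$. This gives sufficiency. For necessity, one must still show that the given, possibly singular, noise covariance drives the error to infinity from the given initial condition. Example~\ref{ex:reducible} shows that the spectral radius alone does not imply this.

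\subsection{Contributions}
The contribution of this paper is a proof, and we know of no earlier proof of the full theorem that is as short or as elementary.
\begin{enumerate}
\item We derive both directions of~\cite[Theorem~1]{Liu22} from one two-sided inequality, \eqref{eq:key} below, which holds in every time slot. The channel must be irreducible, but it may be periodic and may start from any distribution.
\item We bound the estimation error function from both sides for every burst length. These bounds take a few lines to prove and imply the asymptotic bounds of~\cite{Liu22} for $\rho(\A)\ge1$.
\end{enumerate}
The tools are classical. They are the eigenvector test for controllability~\cite{Hautus}, the largest-coordinate argument for eigenvalues and Gelfand's formula~\cite{Horn}, and the tail-sum formula and recurrence of finite chains~\cite{Durrett}. A related bound of a sum of matrix entries by a spectral radius is used within the cycle analysis of~\cite{Liu23}. We prove each tool in the form needed, and use no lemma of~\cite{Liu22}.

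\subsection{Outline and Notations}
Section~\ref{sec:sys} recalls the model and Section~\ref{sec:results} states the results. Section~\ref{sec:analysis} collects the elementary tools, and Section~\ref{sec:proof} gives the proof. Section~\ref{sec:ex} works out two critical examples, and Section~\ref{sec:con} concludes.

\emph{Notations:} $\mathbb{N}_0$ is the set of non-negative integers and $\one$ is the all-ones vector. Transpose and conjugate transpose are written $(\cdot)^\top$ and $(\cdot)^*$. For a square matrix, $\rho(\cdot)$ is the spectral radius, $\|\cdot\|$ the largest singular value and $\|\cdot\|_\infty$ the largest absolute row sum. We write $\X\preceq\mathbf{Y}$ if $\mathbf{Y}-\X$ is positive semidefinite, and set $0^0=1$.

\section{System Model}\label{sec:sys}
We use the model of~\cite{Liu22}, without its aperiodicity requirement.

\subsection{Process Model and Smart Sensor}
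The state $\bx_t\in\mathbb{R}^n$ and the measurement $\mathbf{y}_t$ obey
\begin{equation}
\bx_{t+1}=\A\bx_t+\mathbf{w}_t,\qquad
\mathbf{y}_t=\mathbf{C}\bx_t+\mathbf{v}_t,
\end{equation}
where $\mathbf{w}_t$ and $\mathbf{v}_t$ are independent zero-mean white Gaussian noises with covariances $\W$ and $\mathbf{V}$. The matrix $\W$ may be singular.

\begin{assumption}\label{as:plant}
The pair $(\A,\mathbf{C})$ is observable, and the pair $(\A,\sqrt{\W})$ is controllable.
\end{assumption}

The sensor runs a Kalman filter in steady state. Its estimate of $\bx_t$ is $\hat{\bx}^s_t$, with constant error covariance $\Pbar\succeq\mathbf{0}$. Observability serves only to guarantee this steady state.

\subsection{Wireless Channel}
The channel state $h_t$, $t\in\mathbb{N}_0$, is a time-homogeneous Markov chain on $\{b_1,\dots,b_M\}$ with an arbitrary initial distribution. Its transition matrix is\footnote{The transposed convention gives the same stability condition, since $\rho(\D\M^\top)=\rho(\M\D)=\rho(\D\M)$.}
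\[
[\M]_{i,j}=p_{i,j}\triangleq\Prob[h_{t+1}=b_j\mid h_t=b_i].
\]

\begin{assumption}\label{as:channel}
The channel is irreducible, i.e., every state can be reached from every other state.
\end{assumption}

Set $\gamma_t=0$ if the packet of slot $t$ is lost, and $\gamma_t=1$ otherwise. Given the channel path, the $\gamma_t$ are independent, and a packet sent in state $b_i$ is lost with probability $d_i\in[0,1]$. Let $\D\triangleq\mathrm{diag}\{d_1,\dots,d_M\}$. The channel and the losses are independent of the process and its measurements.

\subsection{Remote Estimation and Stability Criteria}
Packets take one slot to arrive. The remote estimator sets $\hat{\bx}_{t+1}=\A\hat{\bx}^s_t$ if $\gamma_t=1$, and $\hat{\bx}_{t+1}=\A\hat{\bx}_t$ if $\gamma_t=0$. We start it from $\hat{\bx}_0=\A\hat{\bx}^s_{-1}$; Corollary~\ref{cor:variants} shows that this choice is immaterial.

Let $\delta_t\in\{0,\dots,t\}$ be the number of consecutive losses immediately before slot $t$. Given the loss history, the remote error covariance is
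\begin{equation}\label{eq:P}
\bP_t=v^{\delta_t+1}(\Pbar),\qquad v(\X)\triangleq\A\X\A^\top+\W,
\end{equation}
where $v^i$ is the $i$-fold composition. In terms of the estimation error function $c(i)\triangleq\Tr(v^i(\Pbar))$, we have $\Tr(\bP_t)=c(\delta_t+1)$.

\begin{definition}[Mean-Square Stability~\cite{Liu22}]
The system is called mean-square stable when
\begin{equation}\label{eq:J}
J\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[\Tr(\bP_t)]<\infty .
\end{equation}
\end{definition}

\section{Main Results}\label{sec:results}

\subsection{The Necessary and Sufficient Stability Condition}
\begin{theorem}[{cf.~\cite[Theorem~1]{Liu22}}]\label{thm:main}
Under Assumptions~\ref{as:plant} and~\ref{as:channel}, the system of Section~\ref{sec:sys} is mean-square stable if and only if
\begin{equation}\label{eq:cond}
\theta\triangleq\rho^2(\A)\,\rho(\D\M)<1 .
\end{equation}
More precisely, $\E[\Tr(\bP_t)]$ is bounded in $t$ if $\theta<1$, and tends to infinity if $\theta\ge1$.
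\end{theorem}

\begin{remark}
The cases $\rho(\A)\le1$, $\D=\mathbf{0}$ and $\D=\mathbf{I}$ are included and need no separate treatment. So are periodic channels. For instance, if the channel alternates between two states, then \eqref{eq:cond} reads $\rho^2(\A)\sqrt{d_1d_2}<1$.
\end{remark}

The cycle analysis of~\cite{Liu22} evaluates $J$ as an average along sample paths. The next corollary covers that reading of stability, as well as other initializations. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:variants}
Let Assumptions~\ref{as:plant} and~\ref{as:channel} hold.

(i) Theorem~\ref{thm:main} remains true if the remote error covariance starts from any fixed positive semidefinite matrix.

(ii) For $\bP_t$ as in \eqref{eq:P}, the sample-path average $\hat J\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Tr(\bP_t)$ is almost surely finite if $\theta<1$, and almost surely infinite if $\theta\ge1$.
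\end{corollary}
\begin{proof}
See Appendix~B.
\end{proof}

\subsection{Upper and Lower Bounds of the Estimation Error Function}
\begin{proposition}\label{prop:c}
Under Assumption~\ref{as:plant}, there is $\eta>0$ such that, for all $i\in\mathbb{N}_0$,
\begin{equation}\label{eq:cbounds}
\eta\sum_{k=0}^{i}\rho^{2k}(\A)\;\le\;c(i+1)\;\le\;c(1)\sum_{k=0}^{i}\|\A^k\|^2 .
\end{equation}
\end{proposition}

\begin{remark}
Suppose $\rho(\A)\ge1$, as in~\cite{Liu22}. The last term on the left gives $c(i)\ge\eta\rho^{2i-2}(\A)$. The right side and Lemma~\ref{lem:powers}(i) below give $c(i)=O((\rho^2(\A)+\epsilon)^i)$ for every $\epsilon>0$. These are Propositions~2 and~1 of~\cite{Liu22}, respectively.
\end{remark}

\section{Analysis of the Average Estimation MSE}\label{sec:analysis}

\subsection{Analysis in a Fixed Time Slot}
For $0\le k\le t$, the event $\delta_t\ge k$ says that the packets of slots $t-k,\dots,t-1$ are all lost. The entry $[\D\M]_{i,j}=d_ip_{i,j}$ is the probability, in state $b_i$, of losing the packet and moving to $b_j$. Summing over channel paths therefore gives
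\begin{equation}\label{eq:tail}
\Prob[\delta_t\ge k]=\sum_{i=1}^M\Prob[h_{t-k}=b_i]\,[(\D\M)^k\one]_i .
\end{equation}
These tail probabilities are all we need, because linearity of expectation gives, for any numbers $a_k$,
\begin{equation}\label{eq:tailsum}
\E\Big[\sum_{k=0}^{\delta_t}a_k\Big]=\sum_{k=0}^{t}a_k\,\Prob[\delta_t\ge k].
\end{equation}
Irreducibility enters the proof of Theorem~\ref{thm:main} only through the following fact.

\begin{lemma}[Recurrence]\label{lem:visits}
Under Assumption~\ref{as:channel}, every state $b_j$ satisfies $\sum_{s=0}^\infty\Prob[h_s=b_j]=\infty$.
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

\subsection{Bounds of Matrix Powers}
\begin{lemma}\label{lem:powers}
Let $\Z$ be a square matrix.

(i) $\limsup_{k\to\infty}\|\Z^k\|^{1/k}\le\rho(\Z)$, and the same holds for $\|\cdot\|_\infty$.

(ii) If $\Z$ has non-negative entries, there is an index $j$ such that $[\Z^k\one]_j\ge\rho^k(\Z)$ for all $k\in\mathbb{N}_0$.
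\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

For $\Z=\D\M$, part (ii) singles out one channel state from which, for every $k$, the next $k$ packets are all lost with probability at least $\rho^k(\D\M)$.

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Proof of Proposition~\ref{prop:c}}
Choose a unit vector $\bu\in\mathbb{C}^n$ with $\bu^*\A=\lambda\bu^*$ and $|\lambda|=\rho(\A)$, and put $\eta\triangleq\bu^*\W\bu$. If $\eta$ were zero, then $\bu^*\A^k\sqrt{\W}=\lambda^k\bu^*\sqrt{\W}=\mathbf{0}$ for all $k$, contradicting controllability. Hence $\eta>0$.

Applying $v$ to the matrix $v(\Pbar)$ a total of $i$ times gives
\[
c(i+1)=\sum_{k=0}^{i}\Tr\big(\A^k\X_k(\A^k)^\top\big),
\]
where $\X_k=\W$ for $k<i$ and $\X_i=v(\Pbar)$. In both cases $\W\preceq\X_k\preceq v(\Pbar)$. The $k$th term is therefore at most $\|\A^k\|^2\Tr(\X_k)\le c(1)\|\A^k\|^2$, and at least
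\[
\bu^*\A^k\X_k(\A^k)^\top\bu=|\lambda|^{2k}\,\bu^*\X_k\bu\ge\eta\,\rho^{2k}(\A).
\]
Summing over $k$ proves \eqref{eq:cbounds}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
Let $j$ be the index given by Lemma~\ref{lem:powers}(ii) for $\Z=\D\M$. In \eqref{eq:tail}, keep only the $j$th term for a lower bound, and replace every row sum by the largest one for an upper bound:
\begin{equation}\label{eq:tailbounds}
\begin{aligned}
\Prob[h_{t-k}=b_j]\,\rho^k(\D\M)&\le\Prob[\delta_t\ge k]\\
&\le\|(\D\M)^k\|_\infty .
\end{aligned}
\end{equation}
Now set $i=\delta_t$ in \eqref{eq:cbounds}, take expectations by \eqref{eq:tailsum}, and insert \eqref{eq:tailbounds}. For every $t$, we obtain
\begin{equation}\label{eq:key}
\boxed{
\begin{aligned}
\E[\Tr(\bP_t)]&\ge\eta\sum_{k=0}^{t}\theta^k\,\Prob[h_{t-k}=b_j],\\
\E[\Tr(\bP_t)]&\le c(1)\sum_{k=0}^{t}\|\A^k\|^2\,\|(\D\M)^k\|_\infty .
\end{aligned}}
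\end{equation}

\emph{Sufficiency.} Let $\theta<1$. By Lemma~\ref{lem:powers}(i),
\[
\limsup_{k\to\infty}\big(\|\A^k\|^2\|(\D\M)^k\|_\infty\big)^{1/k}\le\theta<1 .
\]
By the root test, the upper bound in \eqref{eq:key} is a partial sum of a convergent series. Thus $\E[\Tr(\bP_t)]$ is bounded, and $J<\infty$.

\emph{Necessity.} Let $\theta\ge1$. The lower bound in \eqref{eq:key} gives
\[
\E[\Tr(\bP_t)]\ge\eta\sum_{s=0}^{t}\Prob[h_s=b_j],
\]
which tends to infinity by Lemma~\ref{lem:visits}. So do the averages in \eqref{eq:J}, and $J=\infty$. \hfill$\square$

\begin{remark}
Two choices remove the obstacles met in~\cite{Liu22}. First, an entry of $\A^k$ can oscillate when several eigenvalues have maximal modulus, whereas $\bu^*\A^k\W(\A^k)^\top\bu$ is exactly geometric in $k$. This makes periodic lower bounds unnecessary. Second, a cycle is delimited by two receptions, so its law involves the factor $(\mathbf{I}-\D)\M$ and the post-reception distribution, both of which can have zero entries. The event $\delta_t\ge k$ asks for no reception at either end.
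\end{remark}

\section{Examples}\label{sec:ex}
Both examples use the scalar process with $\A=\sqrt2$ and $\mathbf{C}=\W=\mathbf{V}=1$, for which $\eta=1$. Both have $\theta=1$.

\begin{example}[Linear divergence at the threshold]
Take a single channel state with $d_1=1/2$. Then \eqref{eq:key} becomes
\[
t+1\le\E[\Tr(\bP_t)]\le c(1)\,(t+1).
\]
The two bounds agree up to a constant. The divergence is only linear, so exponential growth rates alone would not detect it.
\end{example}

\begin{example}[Irreducibility cannot simply be dropped]\label{ex:reducible}
Take
\[
\M=\begin{bmatrix}1/2&1/2\\0&1\end{bmatrix},\qquad d_1=1,\quad d_2=0,
\]
so that $\rho(\D\M)=1/2$. A loss in slot $t-1$ requires $h_0=\dots=h_{t-1}=b_1$. Hence $\Prob[\delta_t\ge k]\le2^{1-t}$ for $1\le k\le t$. By \eqref{eq:cbounds} and \eqref{eq:tailsum},
\[
\E[\Tr(\bP_t)]\le c(1)\Big(1+2^{1-t}\sum_{k=1}^t2^k\Big)\le5\,c(1).
\]
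This system is stable for every initial channel distribution, although $\theta=1$.
\end{example}

\section{Conclusions}\label{sec:con}
For an observable process that is controllable from its noise, and a finite irreducible Markov channel, the stability condition of~\cite{Liu22} follows from the finite-time bounds \eqref{eq:key}. Sufficiency is the root test. Necessity, including the critical case, combines two eigenvectors with the recurrence of one channel state. The proof relies on a single reception resetting the error covariance, and so it does not address sensors that send raw measurements.

\section*{Appendix A: Proofs of Lemmas~\ref{lem:visits} and~\ref{lem:powers}}

\begin{proof}[Proof of Lemma~\ref{lem:visits}]
From each state, fix a path to $b_j$ that has positive probability and fewer than $M$ steps. Let $\epsilon>0$ be the smallest of these $M$ probabilities. Any block of $M$ consecutive slots contains a visit to $b_j$ with probability at least $\epsilon$, and so contributes at least $\epsilon$ to the sum.
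\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:powers}]
(i) The function $s\mapsto(\mathbf{I}-s\Z)^{-1}$ is analytic on the disc $|s|\rho(\Z)<1$, so its Taylor series $\sum_ks^k\Z^k$ converges there. Hence $s^k\Z^k$ is bounded for each such $s$, which gives the claim in either norm.

(ii) Take $\bz\ne\mathbf{0}$ with $\Z\bz=\mu\bz$ and $|\mu|=\rho(\Z)$. Scale it so that $\max_i|z_i|=1$, and pick $j$ with $|z_j|=1$. Since $\Z^k$ has non-negative entries,
\[
\rho^k(\Z)=\big|[\Z^k\bz]_j\big|\le\sum_i[\Z^k]_{j,i}\,|z_i|\le[\Z^k\one]_j .\qedhere
\]
\end{proof}

\section*{Appendix B: Proof of Corollary~\ref{cor:variants}}

(i) Let $\bP'_t$ be the covariance started from $\bP'_0\succeq\mathbf{0}$. It equals $\bP_t$ if $\delta_t<t$. If $\delta_t=t$, it equals
\[
v^t(\bP'_0)=\sum_{k=0}^{t-1}\A^k\W(\A^k)^\top+\A^t\bP'_0(\A^t)^\top .
\]
So only the term $k=t$ changes in the proof of Proposition~\ref{prop:c}, and it now lies between $0$ and $\Tr(\bP'_0)\|\A^t\|^2$. Thus \eqref{eq:key} holds for $\bP'_t$ once we omit the term $k=t$ from the lower bound and replace $c(1)$ by $\max\{c(1),\Tr(\bP'_0)\}$. Both conclusions follow as before.

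(ii) We use Birkhoff's theorem in the following form~\cite{Durrett}: for a stationary irreducible finite Markov chain indexed by $\mathbb{Z}$, the time averages of the shifts of an integrable function of the path converge almost surely to its mean.

The stationary distribution $\boldsymbol{\pi}$ of the channel has positive entries. An event that is almost sure when $h_0\sim\boldsymbol{\pi}$ is therefore almost sure for every initial distribution. So we may take $(h_t,\gamma_t)$ to be stationary and extend it to $t\in\mathbb{Z}$. It is an irreducible chain on the pairs of positive probability.

Let $\chi_{t,k}$ be the indicator of $\gamma_{t-k}=\dots=\gamma_{t-1}=0$, with $\chi_{t,0}=1$. By \eqref{eq:tailbounds} and stationarity,
\[
\pi_j\,\rho^k(\D\M)\le\E[\chi_{t,k}]\le\|(\D\M)^k\|_\infty .
\]
For $t\ge K$, \eqref{eq:cbounds} gives
\[
\eta\sum_{k=0}^{K}\rho^{2k}(\A)\chi_{t,k}\le\Tr(\bP_t)\le c(1)\sum_{k=0}^{\infty}\|\A^k\|^2\chi_{t,k}.
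\]
If $\theta<1$, the right side has finite mean, so $\hat J<\infty$ almost surely. If $\theta\ge1$, the left side has mean at least $\eta\pi_j(K+1)$. Then $\hat J\ge\eta\pi_j(K+1)$ almost surely for every $K\in\mathbb{N}_0$, so $\hat J=\infty$ almost surely. \hfill$\square$

\end{document}
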